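# Fixed-Budget Best Move Identification in Game Trees of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples the stochastic leaves of a minimax tree $T$ times and must then name the best move at the root. Existing fixed-budget analyses of this problem stop at depth two and pay for every leaf. We treat trees of arbitrary shape and depth, and show that the error exponent depends only on the hardest set of leaves that one pure strategy can reach. We prove a lower bound for every tree. We then give Sample Until Repaired (SUR), an algorithm that knows nothing about the gaps and matches this bound up to a universal constant in the exponent. On complete trees of even depth with $n$ leaves and equal gaps, the number of leaves paid for drops from $n$ to $\sqrt n$. With unequal gaps the saving can be larger.

## 1 INTRODUCTION

In fixed-budget pure exploration, a learner has $T$ samples with which to answer one question about unknown distributions. For choosing among $K$ unrelated arms, Successive Rejects (Audibert et al., 2010) is minimax optimal up to a constant in the exponent (Carpentier and Locatelli, 2016).

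Many decisions have more structure. For a program playing Go against a clock, the worth of a move depends on the opponent's best reply, on the best answer to that reply, and so on. The usual model is a known minimax tree whose leaves are evaluated by random roll-outs (Teraoka et al., 2014).

Without noise, a proof that a move is best needs only one strategy for each player, and these can reach a tiny part of the tree (Knuth and Moore, 1975). We ask whether this saving survives noise, unknown gaps and a hard deadline. The obstacle is that a learner cannot afford to check every leaf before discarding it, while a wrong discard may be fatal.

**Our Contributions.** We define a hardness parameter $H_2$, which is the classical best arm hardness maximized over the sets of leaves reachable under one pure strategy. Let $W$ be the largest size of such a set. We show that, for every tree, the minimax error exponent over instances with $H_2\le h$ is
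$$\Theta\!\left(\frac{1}{h\log W}\right)$$
whenever $h\ge128W$. The constants do not depend on the depth or shape of the tree, and SUR attains this exponent without knowing $h$. We also prove a lower bound for individual gap profiles, which SUR matches within a factor $O(\log W)$. The same algorithm estimates the value of the game and finds $\varepsilon$-good moves without being told $\varepsilon$.

Our starting point is the SampleUntilFeasible (SUF) routine of Mukherjee and Moharir (2026) for grouped bandits. SUF spends a reserve on attributes whose empirical means are below a known threshold. Its analysis adds up the repair times over all attributes and rounds, and bounds the total through one exponential moment. The number of attributes then affects the minimum budget but not the exponent.

We carry this accounting over to trees. No threshold is available there, so we charge each sample the current squared error of its leaf. We then design a sampling rule under which a wrong answer keeps incurring charges until it is repaired.

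**Related Work.** Garivier et al. (2016) study depth-two trees with fixed confidence. They state the fixed-budget variant but do not analyze it. Teraoka et al. (2014), Kaufmann and Koolen (2017) and Huang et al. (2017) allow any depth, with fixed-confidence bounds that sum inverse squared gaps over all leaves. Our leaf gaps follow Huang et al. Converting such a bound to a fixed budget retains the sum over all leaves.

Kaufmann and Koolen observe that the asymptotically optimal fixed-confidence allocation at depth two is sparse, and raise the prospect of optimal stochastic pruning. Nameki et al. (2026) give an asymptotically optimal fixed-confidence test of the root value against a threshold. These results concern expected stopping times and do not control the error at a deadline.

The closest work is Li, Nguyen and Jun (2026), who give the first fixed-budget guarantees, for depth two, using eliminations. For exact identification their hardness agrees with the sum over all leaves up to logarithmic factors. Our bound improves on it polynomially already at depth two. We know of no earlier analysis of the optimal fixed-budget exponent for deeper trees.

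Three ingredients of SUR have precedents. Komiyama et al. (2022) choose an allocation from the empirical means so as to guard against every alternative instance. Abbasi-Yadkori et al. (2018) sample arms with probability inversely proportional to their empirical rank. The product of a count and a squared empirical gap is the squared index of APT (Locatelli et al., 2016).

## 2 PROBLEM FORMULATION

**Game Tree Setting.** We are given a finite rooted tree with $n$ leaves. Each internal node belongs to Max or to Min, in any pattern. The root belongs to Max, and its $K\ge2$ children are called *moves*.

Sampling leaf $\ell$ returns an independent reward in $[0,1]$ from a fixed distribution with unknown mean $\mu_\ell$. The value $V_s$ of a node $s$ is $\mu_s$ at a leaf, the largest child value at a Max node, and the smallest child value at a Min node. We write $V$ for the value of the root. The *path* of a leaf is the sequence of nodes from the root to that leaf, both included.

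**Definition (Proof set).** A pure strategy of a player selects one child at each of that player's nodes. Its *proof set* is the set of leaves that can be reached when the player follows it. The *width* $W$ is the largest size of a proof set of either player.

We have $2\le K\le W\le n$. A complete alternating $b$-ary tree of depth $d$ has $n=b^d$ and $W=b^{\lceil d/2\rceil}$.

**Objective.** The learner adaptively takes at most $T$ samples and outputs a move $\hat m$. When the best move $m^\star$ is unique, the goal is to minimize $\mathbb P(\hat m\ne m^\star)$. In that case $\Delta_\star>0$ denotes the difference between the two largest move values.

## 3 LOWER BOUND

**Complexity Parameter Definitions.** The *span* $\sigma_\ell$ is the difference between the largest and smallest values on the path of $\ell$. For $\varepsilon\in(0,1]$, the *gap* of $\ell$ is $\Delta_\ell=\max\{\sigma_\ell,\varepsilon\}$. Let $\Delta_{Z,r}$ be the $r$-th smallest gap in a proof set $Z$. Define
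$$
H_2(\varepsilon)=\max_{Z}\max_{r\le |Z|}\frac{r}{\Delta_{Z,r}^{2}},\qquad
H_1(\varepsilon)=\max_Z\sum_{\ell\in Z}\frac1{\Delta_\ell^{2}},\qquad
H_{\rm all}(\varepsilon)=\sum_{\ell}\frac1{\Delta_\ell^{2}},
$$
where $Z$ ranges over the proof sets of both players. When $\varepsilon$ is not mentioned, it equals $\Delta_\star$. The definitions give
$$H_2\le H_1\le(1+\ln W)H_2,\qquad H_1\le H_{\rm all},\qquad n\le H_{\rm all}\le nH_2 .$$

**Remark 1.** At depth one, Min has no decisions, so its only proof set contains all the leaves. Then $H_1$ and $H_2$ are the parameters of Audibert et al. (2010), and $W=K$.

**Theorem 1 (Lower Bound).** *Fix any tree, any budget $T$ and any learner.*

*(i) For every $h\ge128W$, there is a Bernoulli instance with a unique best move and $H_2\le h$ on which*
$$\mathbb P(\hat m\ne m^\star)\ge\frac14\exp\left(-\frac{144\,T}{h\log_2W}\right).$$

*(ii) Let $\mu$ be any instance with a unique best move and with all means in an interval of length $1/8$. There is a Bernoulli instance $\nu$, with a unique best move and $\Delta_\ell(\nu)\ge\Delta_\ell(\mu)$ for every leaf, on which*
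$$\mathbb P(\hat m\ne m^\star)\ge\frac14\exp\left(-\frac{72\,T}{H_1(\mu)}\right).$$

*Proof Sketch and Discussion.* We pin one move at value $1/2$ and arrange the other leaves so that flipping a single leaf of a chosen proof set changes the answer. One of these leaves must be undersampled. Part (ii) applies even to a learner that is told the gaps of $\mu$. Part (i) uses a profile for which $H_1$ is of order $H_2\log W$. The proof is in Appendix A.

## 4 SAMPLE UNTIL REPAIRED

### 4.1 Notation

All quantities below are computed at the start of a round, and ties are broken in a fixed order.

Let $N_\ell$ and $\hat\mu_\ell$ be the sample count and empirical mean of leaf $\ell$. Let $\hat V_s$ be the resulting node values, and let $\hat V$ be the empirical root value. Following empirically best children from the root leads through a move, called the *leader*, to the *principal leaf* $p$. The *empirical gap* of a leaf is
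$$g_\ell=\max\{|\hat V_s-\hat V| : s\text{ on the path of }\ell\}.$$
In particular, $g_p=0$.

Put $\beta=2\ln T$. A leaf is *unresolved* if $N_\ell g_\ell^2\le\beta$. The principal leaf is always unresolved.

For a leaf $\ell$, give each player the following strategy: move toward $\ell$ while on its path, and choose the empirically best child elsewhere. The *cross* $X(\ell)$ is the union of the two resulting proof sets. It contains $\ell$ and has at most $2W$ leaves.

Sort $X(\ell)$ by increasing empirical gap. The leaf $x$ in position $r$ has *level* $\operatorname{lev}_\ell(x)=\lfloor\log_2r\rfloor$. A cross has at most $2^i$ leaves of level $i$. If $J$ is the largest level in any cross, then
$$J+1\le\Lambda:=\log_2(4W).$$

### 4.2 Algorithm description

SUR never eliminates a leaf. It guards against three ways in which the empirical tree can mislead it.

**1. A wrong leader.** In this case the cross of $p$ contains a badly estimated leaf. We look for it with the routine $\mathrm{Audit}(\ell)$, which draws $x\in X(\ell)$ with probability proportional to $2^{-\operatorname{lev}_\ell(x)}$.

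**2. A crowded cross.** Many leaves may have small empirical gaps by mistake, and so dilute the audit. Each such mistake is caused by an error in that leaf's own cross. The routine $\mathrm{Sweep}$ searches those crosses.

For $0\le j\le J$, let $G_j$ be the smallest empirical gap found in position $2^j$ of any cross. Let $B_j$ consist of the first $2^j$ leaves of a cross attaining it. Let $a_j$ be
$$\min_{j\le i\le J}\ G_i^2/2^i$$
rounded down to an integer power of two, with zero left as zero. Put $a_{J+1}=\infty$. Since $g_p=0$, we have $0=a_0\le a_1\le\dots\le a_{J+1}$.

Call $j$ a *step* if $a_j<a_{j+1}$. For a step $j$ and $0\le i\le J$, set
$$
q_j(i)=\begin{cases}2^{-j},& i\le j,\\ 2^{-i}\,a_{j+1}/a_i,& i>j.\end{cases}
$$
Sweep draws a triple $(j,\ell,x)$, where $j$ is a step, $\ell\in B_j$ and $x\in X(\ell)$, with probability proportional to $2^{-j}q_j(\operatorname{lev}_\ell(x))$. It returns $x$.

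**3. Ordinary noise.** A leaf may be inaccurate simply because it has few samples. Each round therefore samples the least-sampled unresolved leaf, and may audit its cross.

> **Algorithm 1: SUR$(T)$**
>
> 1. Sample every leaf once. Set $R=\lfloor (T-n)/2\rfloor$.
> 2. For rounds $t=1,\dots,R$:
>    - Record the leader and $\hat V$.
>    - Let $u$ be an unresolved leaf with the smallest count.
>    - Draw a leaf $L_t$ from $\mathrm{Audit}(p)$, $\mathrm{Audit}(u)$ or $\mathrm{Sweep}$, each with probability $1/3$.
>    - Sample $u$ and $L_t$.
> 3. Output the most frequent leader $\hat m$ and a median $\tilde V$ of the recorded values.

Each round takes time polynomial in the size of the tree.

### 4.3 Theoretical Analysis

Call a round *$\varepsilon$-wrong* if its leader has true value at most $V-\varepsilon$, or if $|\hat V-V|\ge\varepsilon$.

**Theorem 2 (Performance of SUR).** *Let $c=2^{-23}$ and $T\ge2$. For every tree, every instance and every $\varepsilon\in(0,1]$ with $T\ge1536\,H_{\rm all}(\varepsilon)\ln T$,*
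$$
\mathbb P(\text{at least }R/2\text{ rounds are }\varepsilon\text{-wrong})\le2\exp\left(-\frac{cT}{H_2(\varepsilon)\log_2W}\right).
$$
*The same bound holds for $\mathbb P(|\tilde V-V|\ge\varepsilon)$. If the best move is unique and $T\ge1536\,H_{\rm all}\ln T$, then*
$$
\mathbb P(\hat m\ne m^\star)\le2\exp\left(-\frac{cT}{H_2\log_2W}\right).
$$

The sum over all leaves enters only through the minimum budget. Since $H_{\rm all}\le nH_2$, the last bound holds uniformly over $\{H_2\le h\}$ for large $T$, and it matches Theorem 1(i). Since $H_2$ and $H_{\rm all}$ can only decrease when gaps increase, it also matches Theorem 1(ii) within a factor $O(\log W)$ in the exponent.

*Proof Sketch.* Let $e_\ell=|\hat\mu_\ell-\mu_\ell|$, and call $\ell$ *deviant* if $N_\ell e_\ell^2>\beta$. Using the errors at the start of round $t$, define its *charge* and *expected charge* by
$$
Y_t=e_{L_t}^2\,\mathbf 1\{L_t\text{ is deviant}\},\qquad y_t=\mathbb E[Y_t\mid\text{history before round }t].
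$$
The learner never observes these quantities. The first lemma below limits their total. The second shows that each wrong round either draws on that total or supplies a sample that some leaf needed anyway.

**Lemma 3 (Pooled charge).** *If $T\ge2n$, then $\mathbb P\big(\sum_ty_t\ge z\big)\le2e^{-z/18}$ for all $z\ge0$.*

**Lemma 4 (Progress).** *In every $\varepsilon$-wrong round, at least one of the following holds:*
$$
\text{(a)}\ \ N_u\le\frac{64\beta}{\Delta_u^2},\qquad\qquad\text{(b)}\ \ y_t\ge\frac1{12288\,\Lambda\,H_2(\varepsilon)}.
$$

*Proof Sketch and Discussion.* Lemma 3 is the counterpart of the SUF tail bound, and its rate does not depend on the number of leaves. It rests on Hardy's inequality, which controls the squared errors of a running mean at all times together. Lemma 4 is deterministic. It traces any misjudged node to an error inside a single cross, with no induction over the tree, so nothing is lost with depth. The proofs are in Appendix B.

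When several moves are nearly optimal, they can split the vote. Repeated halving, as in Karnin et al. (2013), handles this at a polylogarithmic cost.

**Corollary 5 ($\varepsilon$-good moves).** *Let $P=\lceil\log_2K\rceil$ and $T'=\lfloor T/P\rfloor\ge2$. Run SUR afresh $P$ times with budget $T'$. After each run, keep the half of the remaining moves, rounded up, that led most often. For every $\varepsilon\in(0,1]$ with $T'\ge6144P^2H_{\rm all}(\varepsilon)\ln T'$, the last move $\hat m$ satisfies*
$$
\mathbb P(V-V_{\hat m}\ge\varepsilon)\le2P\exp\left(-\frac{cT'}{4P^2H_2(\varepsilon)\log_2W}\right).
$$

## 5 SYNTHETIC INSTANCES

We compare $H_2$ with the sum over all leaves on three instances. These are calculations from the definitions, and we report no simulations.

**Instance 1: Depth two.** Each of $K$ moves has $M$ replies by Min. All means equal $1/2\pm\Delta/2$, and the best move is unique. Every gap is $\Delta$.

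**Instance 2: Deep tree.** The tree is complete, alternating and $b$-ary, of depth $d$. The means are as in Instance 1.

**Instance 3: Graded gaps.** Each of $K$ moves has $K$ replies, with
$$\mu_{ij}=\tfrac12-\Delta\sqrt{i-1}+\Delta\sqrt{j-1},\qquad \Delta\le \frac1{2\sqrt K}.$$
The gap of leaf $(i,j)$ is $\Delta\sqrt{\max\{i-1,j-1,1\}}$.

| Instance | $\Delta^2H_{\rm all}$ | $\Delta^2H_2$ | $W$ |
|---|---|---|---|
| 1 | $KM$ | $\max\{K,M\}$ | $\max\{K,M\}$ |
| 2 | $b^d$ | $b^{\lceil d/2\rceil}$ | $b^{\lceil d/2\rceil}$ |
| 3 | at least $2K$ | $2$ | $K$ |

*Discussion.* In Instance 3, the exponent of SUR is at least of order $\Delta^2/\log K$. A bound based on $H_{\rm all}$, or on the width and the smallest gap alone, gives at most order $\Delta^2/K$.

## 6 CONCLUSIONS

We determined the minimax fixed-budget error exponent for best move identification, up to a universal constant, on every game tree. It is governed by the hardest proof set, and SUR attains it with no knowledge of the instance. We have not optimized the constants. Two questions remain: for which trees the logarithmic loss relative to $H_1$ is necessary, and whether the additional logarithms in Corollary 5 can be removed.

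## A PROOF OF LOWER BOUND

### A.1 A Family of Instances

Both parts of Theorem 1 use one construction. It adapts to trees the single-arm flips of Locatelli et al. (2016) and Carpentier and Locatelli (2016).

Fix a proof set $Z$ and a reference move $m_0$ such that the set $Z'$ of leaves of $Z$ not under $m_0$ is nonempty. Fix means under $m_0$ that give it value $1/2$. For every other leaf, fix $d_\ell\in(0,1/8]$. Such a leaf is *high* if its mean is $1/2+2d_\ell$, and *low* if its mean is $1/2-2d_\ell$.

Define a Bernoulli instance $\nu^0$ as follows.

- If $Z$ belongs to Max, the leaves of $Z'$ are high and the other leaves outside $m_0$ are low.
- If $Z$ belongs to Min, the leaves of $Z'$ are low and the other leaves outside $m_0$ are high.

For $\ell\in Z'$, obtain $\nu^\ell$ from $\nu^0$ by switching $\ell$ between high and low.

**Step 1: Each flip changes the answer.** Suppose $Z$ belongs to Max. Then it lies under one move $m\ne m_0$. In $\nu^0$, this is the only move with value above $1/2$.

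In $\nu^\ell$, let Min steer from $m$ toward $\ell$. Either play reaches $\ell$, or Max departs from its strategy and enters a subtree disjoint from $Z$. In both cases play ends at a low leaf. Every move other than $m_0$ now has value below $1/2$.

Suppose instead that $Z$ belongs to Min. In $\nu^0$, every move other than $m_0$ has value below $1/2$. In $\nu^\ell$, the symmetric steering argument shows that the move above $\ell$ has value above $1/2$, while the other moves are unchanged.

Thus every instance in the family has a unique best move, and that move differs between $\nu^0$ and each $\nu^\ell$.

**Step 2: The gaps.** In each instance $\nu$ of the family, $m_0$ is best or second best, so $|V(\nu)-1/2|\le\Delta_\star(\nu)$. The mean of any leaf $x$ is within $\sigma_x(\nu)$ of $V(\nu)$. Also, every move value is the mean of a leaf under that move. Writing $\nu_x$ for the mean of $x$, we obtain
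$$
\Delta_x(\nu)\ge\tfrac12\left|\nu_x-\tfrac12\right|,\qquad \Delta_x(\nu)\ge\Delta_\star(\nu)\ge2\min_\ell d_\ell. \tag{1}
$$
In particular, $\Delta_x(\nu)\ge d_x$ for every leaf outside $m_0$.

**Step 3: A change of measure.** Put $Q=\sum_{\ell\in Z'}d_\ell^{-2}$. The expected final counts under $\nu^0$ sum to at most $T$. Hence some $\ell\in Z'$ satisfies $d_\ell^2\,\mathbb E_{\nu^0}N_\ell\le T/Q$.

For $0\le x\le1/4$, the divergence between the Bernoulli laws with means $1/2\pm x$ is, in either direction,
$$2x\ln\frac{1+2x}{1-2x}\le9x^2 .$$
By the chain rule, the divergence between the laws of the interaction under $\nu^0$ and $\nu^\ell$ is at most $36T/Q$.

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Take $E$ to be the event that the output is not the best move of $\nu^0$. By Step 1, on one of the two instances,
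$$
\mathbb P(\hat m\ne m^\star)\ge\tfrac14e^{-36T/Q}. \tag{2}
$$

### A.2 Proof of Theorem 1(i)

Take $|Z|=W$, and let $m_0$ be a move with the fewest leaves of $Z$ under it. Then $|Z'|\ge W/2$.

Put $\delta_k=\sqrt{2k/h}$ for $1\le k\le W$, so that $\delta_W\le1/8$. Give the $k$-th leaf of $Z'$ the parameter $\delta_k$. Give every other leaf outside $m_0$ the parameter $\delta_W$.

Under $m_0$, choose a leaf $\ell_0$ and give it mean $1/2$. Any other leaf there gets mean $1/2-2\delta_W$ if its path leaves that of $\ell_0$ at a Max node, and $1/2+2\delta_W$ otherwise. Then $m_0$ has value $1/2$.

By (1), the $k$-th leaf of $Z'$ has gap at least $\delta_k$, the leaf $\ell_0$ has gap at least $\delta_1$, and all others have gap at least $\delta_W$. So the $r$-th smallest gap in any proof set is at least $\delta_{\max\{r-1,1\}}$. This gives $H_2\le h$ throughout the family.

Finally,
$$Q=\frac h2\sum_{k\le|Z'|}\frac1k\ge\frac h4\log_2(2|Z'|)\ge\frac h4\log_2W,$$
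and (2) proves the claim. ∎

### A.3 Proof of Theorem 1(ii)

Let $Z$ attain $H_1(\mu)$. Of the two best moves of $\mu$, let $m_0$ be one under which $Z$ carries at most half of its weight $\sum_{\ell\in Z}\Delta_\ell(\mu)^{-2}$.

Outside $m_0$, set $d_\ell=\Delta_\ell(\mu)\le1/8$, so that $Q\ge H_1(\mu)/2$. Under $m_0$, use the means $1/2+2(\mu_\ell-V_{m_0}(\mu))$. They lie in $[1/4,3/4]$ and give $m_0$ value $1/2$.

By (1), no gap outside $m_0$ decreases, and $\Delta_\star(\nu)\ge2\Delta_\star(\mu)$. For a leaf $\ell$ under $m_0$, let $\tau$ be the span of the $\mu$-values from $m_0$ down to $\ell$. Then $\sigma_\ell(\nu)\ge2\tau$, and
$$
\Delta_\ell(\mu)\le\tau+\Delta_\star(\mu)\le\max\{2\tau,2\Delta_\star(\mu)\}\le\Delta_\ell(\nu).
$$
The claim follows from (2). ∎

## B PROOF OF UPPER BOUND ON SUR ERROR

### B.1 Proof of Lemma 3

Draw in advance $T$ rewards for each leaf, independently across leaves. Let $e_{\ell,k}$ be the absolute error of the mean of the first $k$ rewards of $\ell$.

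**Step 1: One leaf.** Let $\xi\in\mathbb R^T$ be the vector of centered rewards of $\ell$. Let $A$ be the matrix with $A_{ki}=\mathbf 1\{i\le k\}/k$, so that $\sum_ke_{\ell,k}^2=\|A\xi\|^2$.

Hardy's inequality states that $\|Av\|^2\le4\|v\|^2$ for every $v$ (Hardy et al., 1934, Theorem 326). The eigenvalues $\lambda_i$ of $AA^\top$ therefore lie in $[0,4]$. Their sum is $\sum_{k\le T}1/k\le\ln(eT)$.

Hoeffding's lemma gives $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/8}$. As in Hsu et al. (2012), introduce an independent standard Gaussian vector $\zeta$. Then
$$
\mathbb Ee^{\|A\xi\|^2/4}
=\mathbb Ee^{\langle\zeta,A\xi\rangle/\sqrt2}
\le\mathbb Ee^{\|A^\top\zeta\|^2/16}
=\prod_i\left(1-\frac{\lambda_i}8\right)^{-1/2}
\le(eT)^{1/8}\le T, \tag{3}
$$
where we used $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$.

**Step 2: All leaves.** Define
$$D_\ell=\sum_{k\le T}e_{\ell,k}^2\,\mathbf 1\{ke_{\ell,k}^2>\beta\},\qquad D=\sum_\ell D_\ell .$$
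Hoeffding's inequality and a union bound give $\mathbb P(D_\ell>0)\le2Te^{-2\beta}=2T^{-3}$. By Cauchy–Schwarz and (3),
$$
\mathbb Ee^{D_\ell/8}\le1+\sqrt{\mathbb P(D_\ell>0)\,\mathbb Ee^{D_\ell/4}}\le1+\frac{\sqrt2}{T}.
$$
The $D_\ell$ are independent and $n\le T/2$, so $\mathbb Ee^{D/8}\le4$.

The count of $L_t$ increases during round $t$. Each term of $D$ is therefore charged at most once, and $\sum_tY_t\le D$.

**Step 3: Expected charges.** Since $Y_t\in[0,1]$, convexity gives
$$\mathbb E[e^{-Y_t/8}\mid\text{history}]\le1-(1-e^{-1/8})y_t\le e^{-y_t/9}.$$
Iterating over rounds yields $\mathbb E\exp(\sum_ty_t/9-\sum_tY_t/8)\le1$. By Cauchy–Schwarz,
$$
\mathbb Ee^{\sum_ty_t/18}\le\left(\mathbb Ee^{\sum_ty_t/9-\sum_tY_t/8}\right)^{1/2}\left(\mathbb Ee^{D/8}\right)^{1/2}\le2 .
$$
Markov's inequality completes the proof. ∎

### B.2 Locating an Error

**Lemma 6.** *For every leaf $\ell$ and every node $s$ on its path, some $x\in X(\ell)$ satisfies*
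$$e_x\ge|V_s-\hat V|+g_x-2g_\ell .$$

*Proof.* Suppose $V_s\le\hat V$. The other case follows by exchanging the players and reversing signs.

Start a play at $s$. Let Max use its strategy from the definition of $X(\ell)$, and let Min play optimally for the true values. True values never increase along this play. It therefore ends at a leaf $x\in X(\ell)$ with $\mu_x\le V_s$.

Let $s'$ be the last node shared by the paths of $x$ and $\ell$. Either $s'=x=\ell$, or $s'$ is a Min node and Max plays empirically best children after it. In both cases, empirical values never decrease from $s'$ to $x$. They all lie between $\hat V_{s'}\ge\hat V-g_\ell$ and $\hat\mu_x$. The nodes above $s'$ are on the path of $\ell$, so
$$\hat\mu_x-\hat V\ge-g_\ell,\qquad g_x\le\max\{g_\ell,\ \hat\mu_x-\hat V\}.$$
Together these give $\hat\mu_x-\hat V\ge g_x-2g_\ell$. Adding $\hat V-\mu_x\ge\hat V-V_s$ proves the lemma. ∎

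For $\gamma>0$, call $x$ a *$\gamma$-witness* if $e_x\ge\gamma/4+g_x$. We record three consequences.

**(W1)** In an $\varepsilon$-wrong round, $X(p)$ contains an $\varepsilon$-witness. Indeed, $g_p=0$, and either the root or the leader has true value at distance at least $\varepsilon/2$ from $\hat V$.

**(W2)** If $\sigma_\ell>0$ and $g_\ell\le\sigma_\ell/8$, then $X(\ell)$ contains a $\sigma_\ell$-witness. Indeed, some node on the path of $\ell$ has true value at distance at least $\sigma_\ell/2$ from $\hat V$.

**(W3)** If a $\gamma$-witness $x$ is not deviant, then $N_u\le16\beta/\gamma^2$. Indeed, $N_xg_x^2\le N_xe_x^2\le\beta$, so $x$ is unresolved and $N_u\le N_x\le\beta/e_x^2$.

### B.3 Proof of Lemma 4

Write $H=H_2(\varepsilon)$ and $\eta=1/(512H)$.

**Step 1: Normalizing constants.** The weights of an audit sum to at most $J+1\le\Lambda$.

In Sweep, the weights belonging to a step $j$ sum to at most $2+\sum_{i=j+1}^Ja_{j+1}/a_i$. For fixed $i$, the numbers $a_{j+1}$ over the steps $j<i$ are distinct powers of two not exceeding $a_i$. Their sum is at most $2a_i$. Hence the total weight of Sweep is at most $2(J+1)+2J\le4\Lambda$.

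**Step 2: The relevant scale.** Let $j\le J$ be the largest index with $a_j\le\eta$. It exists because $a_0=0$. Since $a_{j+1}>\eta$, this index is a step. The minimum defining $a_j$ is therefore attained at $i=j$, which gives $G_j^2\le2^{j+1}\eta$. Set
$$\Gamma=\sqrt{\frac{2^j}{4H}},\qquad\gamma=\max\{\varepsilon,\Gamma\}.$$
Then $G_j\le\Gamma/8$.

Every $\gamma$-witness $x$ that has level $i$ in some cross satisfies
$$
2^{-i}e_x^2\ \ge\ q_j(i)\,e_x^2\ \ge\ \eta. \tag{4}
$$
The first inequality holds because $q_j(i)\le2^{-i}$. For the second, there are two cases.

- If $i\le j$, then $q_j(i)e_x^2\ge2^{-j}\Gamma^2/16=1/(64H)$.
- If $i>j$, then $e_x^2\ge g_x^2\ge G_i^2\ge2^ia_i$, so $q_j(i)e_x^2\ge a_{j+1}>\eta$.

**Step 3: One routine finds a deviant witness.** Assume that (a) fails, so $N_u\Delta_u^2>64\beta$.

*Case 1: $N_u\le16\beta/\gamma^2$.* Then $\Delta_u>2\gamma>\varepsilon$, so $\sigma_u=\Delta_u$. Since $u$ is unresolved, $g_u^2\le\beta/N_u<\sigma_u^2/64$.

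By (W2), $X(u)$ contains a $\sigma_u$-witness. It is deviant, because otherwise (W3) would give $N_u\sigma_u^2\le16\beta$. It is also a $\gamma$-witness. By (4) and Step 1, the expected charge under $\mathrm{Audit}(u)$ is at least $\eta/\Lambda$.

*Case 2: $N_u>16\beta/\gamma^2$ and $\Gamma\le\varepsilon$.* By (W3), every $\gamma$-witness is deviant. Here $\gamma=\varepsilon$, so (W1) provides one in $X(p)$. The expected charge under $\mathrm{Audit}(p)$ is at least $\eta/\Lambda$.

*Case 3: $N_u>16\beta/\gamma^2$ and $\Gamma>\varepsilon$.* Again every $\gamma$-witness is deviant, and now $\gamma=\Gamma$.

By the definition of $H$, a proof set has at most $H\Gamma^2$ leaves of gap at most $\Gamma$. The set $B_j$ lies in a union of two proof sets, so it has at most $2H\Gamma^2=2^j/2$ such leaves. At least half of the leaves $\ell\in B_j$ therefore satisfy
$$\sigma_\ell>\Gamma\ge8G_j\ge8g_\ell .$$
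By (W2), each of them has a $\gamma$-witness in its cross. By (4) and Step 1, the expected charge under Sweep is at least
$$\frac1{4\Lambda}\cdot\frac{2^j}{2}\cdot2^{-j}\eta=\frac{\eta}{8\Lambda}.$$

Each routine is used with probability $1/3$. In all three cases $y_t\ge\eta/(24\Lambda)$, which is (b). ∎

### B.4 Proof of Theorem 2

Since $H_{\rm all}(\varepsilon)\ge n$, the assumption on $T$ gives $T\ge3n+3$, and hence $R\ge T/3$.

A round satisfying (a) increases the count of $u$ from a value between $1$ and $64\beta/\Delta_u^2$. The number of such rounds is therefore at most
$$64\beta H_{\rm all}(\varepsilon)=128H_{\rm all}(\varepsilon)\ln T\le T/12 .$$

Suppose at least $R/2\ge T/6$ rounds are $\varepsilon$-wrong. By Lemma 4, at least $T/12$ rounds satisfy (b). Since $\Lambda\le3\log_2W$,
$$
\sum_ty_t\ge\frac{T}{12\cdot12288\cdot3\,H_2(\varepsilon)\log_2W}.
$$
Lemma 3 and the inequality $18\cdot12\cdot12288\cdot3<2^{23}$ give the first claim.

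Outside this event, more than half of the recorded values lie in $(V-\varepsilon,V+\varepsilon)$, and so does their median. For $\varepsilon=\Delta_\star$, the leader is $m^\star$ in more than half of the rounds, so $\hat m=m^\star$. ∎

### B.5 Proof of Corollary 5

Call a run successful if fewer than half of its rounds are $(\varepsilon/P)$-wrong for the current tree. The moves that are kept account for at least half of the rounds. After a successful run, one of them has led in a round that was not wrong, so the root value falls by less than $\varepsilon/P$.

Condition on all earlier runs being successful. The current root value is then within $\varepsilon$ of $V$, and all other surviving nodes keep their values. The gap of a surviving leaf, taken with parameter $\varepsilon/P$, is therefore at least
$$\max\{\sigma_\ell-\varepsilon,\ \varepsilon/P\}\ge\frac{\max\{\sigma_\ell,\varepsilon\}}{2P}.$$

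Every proof set of the current tree is contained in one of the original tree. So its width is at most $W$, and its parameters $H_2(\varepsilon/P)$ and $H_{\rm all}(\varepsilon/P)$ are at most $4P^2$ times the original $H_2(\varepsilon)$ and $H_{\rm all}(\varepsilon)$. Theorem 2 and a union bound over the $P$ runs complete the proof. ∎
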